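# Norm Collapse: A Sharp Heterogeneity Threshold for Decentralized Training of Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized deep learning relies heavily on networks with normalization layers. The standard theory assumes global smoothness and predicts that heterogeneous data causes only a transient slowdown. We prove that on normalized networks it causes a phase transition. Gradient noise increases the norm of scale-invariant weights, averaging heterogeneous models can decrease it, and the sign of one explicit quantity decides whether a minimizer can be reached.

For a single normalized block the dichotomy is global. Below the threshold, a small constant learning rate gives error $O(T^{-1/2})$. Above it, there is an error floor independent of the learning rate, and tuning the rate to the horizon does not restore linear speedup. Local momentum leaves the threshold unchanged. Quasi-global momentum moves it by exactly $1/(1-\beta)$ on fixed undirected graphs, and recovers the centralized rate on every periodic topology once $\beta$ is close to one. For FedAvg with $H$ local steps, the threshold is $(H-1)\zeta^2=\sigma^2/n$.

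## 1 Introduction

| Method | Radial drift $\Theta$ at a minimizer |
|---|---|
| Centralized SGD, D², gradient tracking | $\sigma^2/n$ |
| DSGD, with or without local momentum | $\sigma^2/n-2\zeta^2\lambda/(1-\lambda)$ |
| Quasi-global momentum | $\sigma^2/n-2(1-\beta)\zeta^2\lambda/(1-\lambda)$ |
| FedAvg with $H$ local steps | $\sigma^2/n-(H-1)\zeta^2$ |
| DSGD on the directed ring with weights $1/2$ | $\sigma^2/n$ |

**Table 1. An isolated minimizer can be reached if $\Theta>0$, and almost surely is not reached if $\Theta<0$.** Here $\sigma^2$ is the gradient noise and $\zeta^2$ the gradient heterogeneity at the minimizer. Rows 2 and 3 show heterogeneity along an eigenvector of the mixing matrix with eigenvalue $\lambda$. Equation (3) gives the general formula.

Decentralized SGD (DSGD) trains a model on $n$ nodes that exchange parameters only with their neighbors. Its central guarantee is linear speedup. On smooth losses, the average squared gradient after $T$ steps has leading term $\sigma/\sqrt{nT}$, whatever the topology and the heterogeneity (Lian et al., 2017; Koloskova et al., 2020).

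The experiments of Lin et al. (2021) suggest a more serious problem. Under heterogeneity, accuracy drops sharply even with a tuned learning rate, and local momentum (DSGDm) does little to help. Their quasi-global momentum (QG-DSGDm) builds the buffer from differences of consecutive models. Its largest gains, measured with Nesterov variants, occur with Group Normalization. On a CIFAR-10 ring it raises accuracy from 71.9% to 82.8%, and on ImageNet-32 it converges in a setting where local momentum does not. Their theorem, however, gives the rate of plain DSGD and needs a very small momentum parameter. This leaves two questions. Can heterogeneity prevent convergence altogether? Does quasi-global momentum provably succeed where local momentum fails?

Lin et al. also examine normalization layers and, for one worker, the effective step-size $\eta/\|x\|^2$. We answer both questions by connecting these two topics to heterogeneity. In centralized SGD the norm of a normalized layer grows, which lowers the effective step-size automatically (Arora et al., 2019). Averaging heterogeneous models can reverse this. The norm then shrinks until the effective step-size reaches a level that does not depend on $\eta$. We call this *norm collapse*.

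- We find the exact threshold for a class of methods that includes all of Table 1. A single normalized block beyond the threshold rules out convergence to a minimizer, whatever the rest of the architecture is (Theorem 3.2).
- For single-block losses we prove a global dichotomy between the rate $T^{-1/2}$ and an error floor. The floor holds for the unmodified algorithms, from every initialization and at every constant learning rate (Theorem 3.3).
- Beyond the threshold we bound the best tuned rate from both sides. Heterogeneity and topology enter its *leading* term (Theorem 3.4).
- We separate quasi-global momentum from local momentum, including on directed and time-varying topologies (Corollary 3.5).

## 2 Related Work

**Decentralized learning on heterogeneous data.** The steady-state disagreement of decentralized gradient descent is classical (Yuan et al., 2016), and Versini et al. (2026) study the stationary bias of DSGD. D² (Tang et al., 2018) and gradient tracking (Pu & Nedić, 2021) remove the bias due to heterogeneity. In these smooth settings, a smaller learning rate reduces the bias. Beyond our threshold, it does not remove the floor. Second-order effects of local updates have been studied through gradient alignment (Dandi et al., 2022) and, for identically distributed data, through drift along minimizers (Gu et al., 2023).

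**Momentum.** Momentum has been combined with tracking and bias correction (Takezawa et al., 2023; Huang et al., 2024; Hu et al., 2025), and quasi-global momentum with primal averaging (Ghaderyan & Werner, 2026). Huang et al. list QG-DSGDm with the same transient time as DSGD. The closest precedent for our factor $1-\beta$ is DecentLaM (Yuan et al., 2021). Its authors show that local momentum amplifies the steady-state bias and that a different buffer avoids this. We show that on normalized losses this factor can decide whether training converges.

**Normalization.** The effective step-size and its equilibrium under weight decay are well studied for one worker (van Laarhoven, 2017; Hoffer et al., 2018; Wan et al., 2021). Arora et al. (2019) prove an $\tilde O(T^{-1/2})$ bound without tuning the learning rate of normalized weights. We follow Li et al. (2020) in tracking the fourth power of the norm, and we use the reduction of weight decay to a schedule due to Li & Arora (2020). Lobacheva et al. (2021) describe repeated destabilization caused by weight decay.

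In distributed learning, attention has centered on mismatched batch statistics (Hsieh et al., 2020). Du et al. (2022) argue from the single-worker norm identity that normalization balances the clients' norms. Norm collapse needs neither batch statistics nor weight decay. To our knowledge, the threshold and the resulting separation are new.

## 3 Method

### 3.1 Notation and Setting

We minimize $f=\frac1n\sum_{i=1}^n f_i$, where $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi)$ and $\xi$ may be a mini-batch. All nodes start at $x^0$. Node $i$ holds $x_i^t$ and computes $g_i^t=\nabla F_i(x_i^t,\xi_i^t)$ from an independent sample. These vectors are the rows of $\mathbf X^t$ and $\mathbf G^t$. A bar denotes the average over nodes, and $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$. Inner products of matrices are Frobenius inner products. Norms of $n\times n$ operators are spectral norms.

Split the parameters into blocks $x=(x_{[0]},x_{[1]},\dots,x_{[B]})$. Blocks $1,\dots,B$ are *normalized*. Block $0$ contains the remaining parameters and may be empty. The map $\pi$ rescales every normalized block to unit length. Its image is $\mathcal M$, and we write $\theta_i^t=\pi(x_i^t)$.

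**Assumption 1.**
- Wherever all normalized blocks are nonzero, $F_i(\cdot,\xi)$ is differentiable, $F_i(x,\xi)=F_i(\pi(x),\xi)$, and $\mathbb E\nabla F_i=\nabla f_i$.
- On $\mathcal M$, we have $\|\nabla F_i\|\le G$ and each $\nabla f_i$ is Lipschitz. The Lipschitz constant of $\nabla f$ on $\mathcal M$ is $L$.
- For $b\ge1$, the variances $\sigma_{i,b}^2(\theta)=\mathbb E\|\nabla_bF_i(\theta,\xi)-\nabla_bf_i(\theta)\|^2$ are continuous and positive on $\mathcal M$.

The invariance is the usual model of batch, group, layer and weight normalization. For $b\ge1$ it implies

$$\langle\nabla_bF_i(x,\xi),x_{[b]}\rangle=0,\qquad \nabla_bF_i(x,\xi)=\frac{\nabla_bF_i(\pi(x),\xi)}{\|x_{[b]}\|}.\tag{1}$$

If a normalized block becomes exactly zero, the run stops and counts as having left every neighborhood.

### 3.2 Algorithms

A *topology* is a $p$-periodic sequence of doubly stochastic matrices $\mathbf W_t$ with positive diagonals and $\|\mathbf W_{p-1}\cdots\mathbf W_0-\mathbf J\|<1$. For $\beta,\mu\in[0,1)$ and $\mathbf M^0=0$, consider

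$$\begin{aligned}
\text{DSGDm:}\quad&\mathbf M^{t+1}=\beta\mathbf M^t+\eta_t\mathbf G^t,&&\mathbf X^{t+1}=\mathbf W_t(\mathbf X^t-\mathbf M^{t+1}),\\
\text{QG-DSGDm:}\quad&\mathbf X^{t+1}=\mathbf W_t(\mathbf X^t-\beta\mathbf M^t-\eta_t\mathbf G^t),&&\mathbf M^{t+1}=\mu\mathbf M^t+(1-\mu)(\mathbf X^t-\mathbf X^{t+1}).
\end{aligned}$$

For constant $\eta_t$, these are the heavy-ball algorithms of Lin et al. with the buffer multiplied by $\eta$. Put $\gamma_t=\eta_t/(1-\beta)$. DSGD is the case $\beta=0$. FedAvg with full participation (McMahan et al., 2017) is DSGD with $\mathbf W_t=\mathbf J$ at every $H$-th step and $\mathbf W_t=\mathbf I$ otherwise.

**Stable linear methods.** We call a method *stable linear* if

$$\mathbf X^t=\mathbf 1(x^0)^\top-\sum_{s<t}\gamma_s(\mathbf J+\mathbf A_{t,s})\mathbf G^s\tag{2}$$

for deterministic matrices $\mathbf A_{t,s}$ that do not depend on the schedule and satisfy three conditions:

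- $\mathbf A_{t+p,s+p}=\mathbf A_{t,s}$ for some period $p$.
- $\|\mathbf A_{t,s}\|\le Cq^{2(t-s)}$ for some $q\in(0,1)$.
- The diagonal entries of $\mathbf J+\mathbf A_{t+1,t}$ are nonzero.

Its *response matrix* is $\mathbf K=\frac1p\sum_{s=0}^{p-1}\sum_{t>s}\mathbf A_{t,s}$. It measures how far constant gradients pull the nodes apart.

**Proposition 3.1.** *In the following, $\mathbf K$ is restricted to $\mathbf 1^\perp$.*

1. *DSGDm is stable linear on every topology, and $\mathbf K$ does not depend on $\beta$. For fixed $\mathbf W$, $\mathbf K=\mathbf W(\mathbf I-\mathbf W)^{-1}$. For FedAvg, $\mathbf K=\frac{H-1}2\mathbf I$.*
2. *For fixed symmetric $\mathbf W\succeq-\frac13\mathbf I$, QG-DSGDm is stable linear for all $\beta,\mu$, and $\mathbf K=(1-\beta)\mathbf W(\mathbf I-\mathbf W)^{-1}$.*
3. *Every topology has a constant $\kappa$ such that QG-DSGDm with $1-\mu\le1/(6\kappa)$ is stable linear and $\|\mathbf K\|\le2\kappa(1-\beta)$.*
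4. *Gradient tracking with fixed $\mathbf W$, and D² with fixed symmetric $\mathbf W\succ-\frac13\mathbf I$, are stable linear with $\mathbf K=0$.*

**Schedules and weight decay.** We model weight decay by multiplying all stored vectors by $1-\omega_t\in(0,1]$ after evaluating $\mathbf G^t$. For DSGD and FedAvg this is ordinary weight decay. Let $P_t=\prod_{s<t}(1-\omega_s)$. By (1), the normalized blocks of $\mathbf X^t/P_t$ obey (2) with step-sizes $\gamma_t/(P_tP_{t+1})$. Directions are unchanged, so we always work with this equivalent schedule.

Let $\Gamma_t=\sum_{s<t}\gamma_s^2$. A schedule is *admissible* if $\gamma_{t+1}/\gamma_t\to1$ and $\max_{s\le t}\gamma_s^2=O(t^{-\nu}\Gamma_t)$ for some $\nu>0$. Learning rates proportional to $(t+1)^{-\alpha}$ are admissible in both of the following cases:

- There is no weight decay and $0\le\alpha<1/2$.
- The weight decay $\omega_t>0$ is proportional to the learning rate and $0<\alpha<1$. The equivalent schedule then has $\log(\gamma_{t+1}/\gamma_t)\asymp t^{-\alpha}$ for large $t$. It is eventually increasing, and $\nu=\alpha$ works.

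### 3.3 Convergence Analysis

Throughout, Assumption 1 holds and the method is stable linear. Constants $c,C>0$ depend on the losses and the method, but not on the schedule, the initial point or $T$. The symbol $C_*$ denotes absolute constants. Proofs are in the appendices.

Let $\mathbf Y_b(\theta)$ have rows $\nabla_bf_i(\theta)$, and let $\sigma_b^2=\frac1n\sum_i\sigma_{i,b}^2$. The *radial drift* of block $b\ge1$ is

$$\Theta_b(\theta)=\|\nabla_bf(\theta)\|^2+\frac{\sigma_b^2(\theta)}n-\frac2n\big\langle\mathbf K\mathbf Y_b(\theta),\mathbf Y_b(\theta)\big\rangle.\tag{3}$$

At a critical point the first term vanishes and the columns of $\mathbf Y_b$ lie in $\mathbf 1^\perp$. There, $\zeta^2=\frac1n\sum_i\|\nabla_bf_i\|^2$ is the usual heterogeneity.

**Theorem 3.2 (Sharp threshold).** *Let $\theta^\star\in\mathcal M$.*

*(a) Suppose $\Theta_b(\theta^\star)<0$ for some $b\ge1$. There is $\varrho>0$ such that, for every admissible schedule and every initial point, almost surely*
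$$\max_i\|\theta_i^t-\theta^\star\|>\varrho\quad\text{infinitely often}.$$
*Block $0$ may be updated by any rule.*

*(b) Suppose block $0$ is empty, $\theta^\star$ is a local minimizer and an isolated critical point of $f$ on $\mathcal M$, and $\Theta_b(\theta^\star)>0$ for all $b$. Then $\theta^\star$ has a neighborhood $\mathcal U$ with the following property. Fix an admissible schedule and $\theta^0\in\mathcal U$, and start at $x^0=R^{1/4}\theta^0$. With probability tending to one as $R\to\infty$,*
$$\theta_i^t\to\theta^\star\quad\text{and}\quad\|x^t_{i,[b]}\|^4/\Gamma_t\to2\Theta_b(\theta^\star)\qquad\text{for all }i,b.$$

Without weight decay, a large $R$ is equivalent to a small learning rate.

For the global results we take a **single block**: $B=1$ and block $0$ is empty, so $\mathcal M$ is a sphere. Let $\Theta_-$ and $\Theta_+$ be the minimum and maximum of $\Theta$ over the critical points of $f$. Write $\Delta=\max f-\min f$, $\bar\sigma^2=\max\sigma^2$ and $h_0=\gamma_0/\|x^0\|^2$. We measure the local models by

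$$\mathcal E_T=\frac1{nT}\sum_{t<T}\sum_{i=1}^n\|\nabla f(\theta_i^t)\|^2.$$

The global lower bounds need the noise to be spread over several dimensions.

**Assumption 2.** The function $f$ has finitely many critical points on the sphere. For all $i$, $\theta$, affine lines $\mathcal L$ and $\varepsilon>0$, we have $\mathbb P\big(\operatorname{dist}(\nabla F_i(\theta,\xi),\mathcal L)\le\varepsilon\big)\le C\varepsilon^5$.

The noise condition holds if the stochastic gradients have uniformly bounded densities on tangent spaces of dimension at least six.

**Theorem 3.3 (Global dichotomy).** *Consider a single block.*

*(a) Suppose $\Theta_->0$. For every initial point and constant step-size, there is an event $\Omega$ of probability at least $1-Ce^{-c/h_0^2}$ such that*
$$\limsup_{T\to\infty}\sqrt T\,\mathbb E[\mathcal E_T\mathbb 1_\Omega]\le C_*\sqrt{\Theta_+}\Big(\Delta+\frac{L\bar\sigma^2}{n\Theta_-}\Big).$$

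*(b) Suppose $\Theta_+<0$ and Assumption 2 holds. There are $c,\delta>0$ such that*
$$\liminf_{T\to\infty}\mathbb E\,\mathcal E_T\ge c$$
*for every initial point and every schedule with $1\le\gamma_{t+1}/\gamma_t\le1+\delta$ for all large $t$.*

The same floor thus applies to all constant learning rates, with zero or small weight decay. It also applies to all the decaying rates with weight decay from Section 3.2.

One can still choose the learning rate so small that collapse comes only after step $T$. The next theorem gives the cost of doing so. Fix a non-critical $\theta^0=\pi(x^0)$. Let $\phi$ solve $\dot\phi=-\nabla f(\phi)$ with $\phi(0)=\theta^0$, and put $\Delta_0=f(\theta^0)-\lim_{s\to\infty}f(\phi(s))>0$. Let $\mathcal E_T^\star$ be the infimum of $\mathbb E\,\mathcal E_T$ over constant step-sizes with $h_0\le1$.

**Theorem 3.4 (Loss of linear speedup).** *Under the hypotheses of Theorem 3.3(b),*
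$$\Delta_0\sqrt{2|\Theta_+|}\le\liminf_{T\to\infty}\sqrt T\,\mathcal E_T^\star\le\limsup_{T\to\infty}\sqrt T\,\mathcal E_T^\star\le C_*\Big(\Delta\sqrt{|\Theta_-|}+\sqrt{L\Delta\bar\sigma^2/n}\Big).$$

**Corollary 3.5 (Quasi-global versus local momentum).** *Fix any topology and a single-block problem satisfying Assumptions 1 and 2.*

1. *If DSGD has $\Theta_+<0$, then DSGDm has an error floor for every $\beta\in[0,1)$. It obeys the lower bound of Theorem 3.4 with a constant independent of $\beta$.*
2. *For all $\mu=\beta$ close enough to one, QG-DSGDm has $\Theta_->0$. Its bound in Theorem 3.3(a) is within an absolute factor of the bound for centralized SGD. For constant $\sigma$, this is $O\big((\Delta+L)\sigma/\sqrt{nT}\big)$.*

*Proof.* Part 1 follows from Proposition 3.1(1). By Proposition 3.1(3), QG-DSGDm has $|\Theta-\sigma^2/n|\le4\kappa(1-\beta)G^2$ at critical points. For $\beta$ near one this is at most $\min\sigma^2/(2n)$. ∎

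**Remark 3.6.** These results do not contradict the smooth theory, because a scale-invariant loss has curvature of order $\|x\|^{-2}$. Centralized SGD without weight decay never approaches the singularity at the origin. Beyond the threshold, averaging drives the iterates toward it.

### 3.4 Connection with Other Methods

**Connection with FedAvg.** Proposition 3.1 gives $\Theta=\sigma^2/n-(H-1)\zeta^2$ at critical points, for every pattern of heterogeneity. The critical number of local steps is therefore $1+\sigma^2/(n\zeta^2)$. At fixed $\zeta$, more clients or less gradient noise lower it.

**Connection with D² and gradient tracking.** Both have the centralized drift at critical points. More generally, if $u^\top\mathbf Ku\le0$ for all $u\perp\mathbf 1$, then $\Theta>0$ at every critical point of every problem. Section 5 shows the converse: every other stable linear method has an error floor on some problem.

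## 4 Understanding Norm Collapse

### 4.1 Averaging Acts as Weight Decay

Consider one normalized block and its virtual iterate $z^t=x^0-\sum_{s<t}\gamma_s\bar g^s$. Each gradient is orthogonal to the *local* model, so $\langle z^t,\bar g^t\rangle=\frac1n\sum_i\langle z^t-x_i^t,g_i^t\rangle$. Substituting (2) gives the exact identity

$$\|z^{t+1}\|^2-\|z^t\|^2=\gamma_t^2\|\bar g^t\|^2-\frac2n\sum_{s<t}\gamma_t\gamma_s\langle\mathbf A_{t,s}\mathbf G^s,\mathbf G^t\rangle.\tag{4}$$

The first term is the centralized growth. The second correlates gradients from different times. Noise averages out of it, while heterogeneity persists. Both terms are quadratic in the step-size, so a smaller learning rate does not change their balance.

Informally, $\|z^t\|^4\approx\|x^0\|^4+2\Theta\Gamma_t$. If $\Theta<0$, this approximation must eventually break down. Some gradients may then be arbitrarily large and throw the iterates far from the origin. Lemma B.5 controls these excursions.

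### 4.2 Why the Choice of Buffer Matters

Suppose the nodes have settled at different points because their gradients disagree. A local buffer keeps accumulating those gradients. It amplifies disagreement by $1/(1-\beta)$, just as it amplifies progress. A quasi-global buffer records only movement, so it vanishes in this state. At equal speed $\gamma$, the steady disagreement is therefore smaller by the factor $1-\beta$, and so is the last term of (3). The noise term $\sigma^2/n$ is unchanged.

## 5 An Exactly Solvable Example

### 5.1 Setup

Let $d\ge7$, and let $u\perp\mathbf 1$ with $\|u\|^2=n$. On $\mathbb R^d$, take the cosine loss

$$F_i(x,\xi)=-\frac{\langle e_1+\zeta u_ie_2+\xi,\;x\rangle}{\|x\|}.$$

Here $\xi$ is uniform on a centered ball, scaled so that the gradient variance on the sphere is $\sigma^2$. Assumptions 1 and 2 hold, with critical points $\pm e_1$, $\Delta=2$ and $L\le2$. Starting from $x^0\perp e_1$ gives $\Delta_0=1$. Moreover,

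$$\Theta_-=\Theta_+=\frac{\sigma^2-2\zeta^2\,u^\top\mathbf Ku}{n}.$$

Whenever $u^\top\mathbf Ku>0$, a large enough ratio $\zeta/\sigma$ produces an error floor.

### 5.2 Results

Let $\mathbf P$ be the cyclic shift on $n\ge3$ nodes, and let $u_i=\sqrt2\cos(2\pi i/n)$.

**Undirected ring.** For $\mathbf W=(2\mathbf I+\mathbf P+\mathbf P^\top)/4$, the vector $u$ has eigenvalue $\cos^2(\pi/n)$. DSGDm therefore has $\Theta=\sigma^2/n-2\zeta^2\cot^2(\pi/n)$. Suppose $\zeta^2\cot^2(\pi/n)\ge\sigma^2/n$. For each $\beta$ and all large $T$, Theorem 3.4 gives

$$\mathcal E_T^\star\asymp\frac{n\zeta}{\sqrt T}$$

with absolute constants, so adding workers makes training slower. In contrast, QG-DSGDm with $4(1-\beta)\zeta^2\cot^2(\pi/n)\le\sigma^2/n$ attains $O(\sigma/\sqrt{nT})$ in the sense of Theorem 3.3(a).

**Directed ring.** Let $\mathbf W=(\mathbf I+\mathbf P)/2$. Every zero-sum vector has the form $u=(\mathbf I-\mathbf P)y$, and for DSGD

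$$u^\top\mathbf Ku=\langle(\mathbf I-\mathbf P)y,(\mathbf I+\mathbf P)y\rangle=0.$$

Plain DSGD on this ring is thus below the threshold at every level of heterogeneity. Yet it mixes more slowly than the undirected ring, since $\|\mathbf W-\mathbf J\|=\cos(\pi/n)$. The spectral gap does not determine the threshold.

## Conclusion

On normalized losses, heterogeneity competes with gradient noise for control of the weight norm, and the outcome decides convergence. Quasi-global momentum shifts this balance without extra communication, while local momentum does not.

Our global theorems concern one block and are asymptotic in $T$ for a fixed method. We do not treat $\Theta=0$ or estimate the size of the floor. We also assume exact scale invariance, which ignores the small stabilizing constant in practical normalization layers. Lin et al. report gains without normalization too, so norm collapse cannot explain all of their observations. Its share in real training remains to be measured.

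## A Response Matrices

We prove Proposition 3.1. Each recursion is linear in the inputs $\mathbf U^t=\gamma_t\mathbf G^t$ and splits into a mean part and a zero-sum part. The immediate response is a positive multiple of $\mathbf W_t$, which gives the diagonal condition. It remains to check that, after a unit impulse, the mean displacement tends geometrically to one and the zero-sum part tends geometrically to zero.

To find $\mathbf K$, feed in a constant zero-sum input $\mathbf Y$. The zero-sum part of $\mathbf X^t$, averaged over a period, then tends to $-\mathbf K\mathbf Y$.

**Local momentum.** The buffer is a geometric filter of total gain $(1-\beta)\sum_k\beta^k=1$. Gossip contracts zero-sum vectors geometrically, so the method is stable. Under constant input the buffer tends to $\mathbf Y$ for every $\beta$. For fixed $\mathbf W$, the steady state solves $\mathbf X=\mathbf W(\mathbf X-\mathbf Y)$. For FedAvg it runs through $0,-\mathbf Y,\dots,-(H-1)\mathbf Y$.

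**Quasi-global momentum, mean part.** The mean buffer obeys $\bar m^{t+1}=\hat\beta\bar m^t+(1-\mu)\eta_t\bar g^t$, where $1-\hat\beta=(1-\mu)(1-\beta)$. The total displacement is $(1-\beta)\big(1+\beta(1-\mu)/(1-\hat\beta)\big)=1$.

**Quasi-global momentum, fixed topology.** Put $a=\beta(1-\mu)$. For an eigenvalue $\lambda\in[-\frac13,1)$, the characteristic polynomial is

$$\psi(y)=y^2-(\mu+\lambda+\lambda a)y+\lambda(\mu+a).$$

We have $|\psi(0)|<1$, $\psi(1)=(1-\mu)(1-\lambda)>0$ and $\psi(-1)\ge\frac23(1+\mu-a)>0$. Hence both roots lie in the open unit disc. The steady state has $\mathbf M=0$ and $\mathbf X=\mathbf W(\mathbf X-(1-\beta)\mathbf Y)$.

**Quasi-global momentum, any topology.** Work on zero-sum parts, with the norm $|\mathbf X|_\rho=\sup_t\rho^{-t}\|\mathbf X^t\|$ over a finite horizon. Geometric mixing gives a $\kappa$ such that, for all $\rho\le1$ near one,

$$|\mathbf X|_\rho\le\kappa\big(|\mathbf M|_\rho+(1-\beta)|\mathbf U|_\rho\big).$$

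Summation by parts gives $\mathbf M^t=-(1-\mu)\mathbf X^t+(1-\mu)^2\sum_{s<t}\mu^{t-1-s}\mathbf X^s$. So $|\mathbf M|_\rho\le3(1-\mu)|\mathbf X|_\rho$ when $\rho\ge(1+\mu)/2$. If $1-\mu\le1/(6\kappa)$, then $|\mathbf X|_\rho\le2\kappa(1-\beta)|\mathbf U|_\rho$ for every horizon. Taking $\rho<1$ proves stability, and taking $\rho=1$ bounds $\mathbf K$.

**Exact methods.** Gradient tracking is $\mathbf X^{t+1}=\mathbf W(\mathbf X^t-\mathbf D^t)$ with $\mathbf D^t=\mathbf W\mathbf D^{t-1}+\mathbf U^t-\mathbf U^{t-1}$. D² is $\mathbf X^{t+1}=\mathbf W(2\mathbf X^t-\mathbf X^{t-1}-\mathbf U^t+\mathbf U^{t-1})$. Here $\mathbf D^{-1}=\mathbf U^{-1}=0$ and $\mathbf X^{-1}=\mathbf X^0$.

In both methods the mean takes plain SGD steps. The zero-sum part of tracking is a cascade of two contractions. That of D² has polynomial $y^2-2\lambda y+\lambda$, which is stable for $-\frac13<\lambda<1$. Both are driven by differences of inputs, so $\mathbf K=0$. ∎

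## B Convergence Proofs

Let $\mathcal F_t$ be generated by the samples before step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Call step $t$ *$\delta$-slow* if $|\log(\gamma_{t+1}/\gamma_t)|\le\delta$.

### B.1 Local Estimates

**Virtual sequence.** Fix a normalized block $b$ and omit its index. Thus $x_i^t$, $g_i^t$ and $z^t$ refer to this block, while $\theta_i^t$ remains the whole normalized model. Put $v_i^t=\nabla_bF_i(\theta_i^t,\xi_i^t)$, so that $g_i^t=v_i^t/\|x_i^t\|$. Let $\boldsymbol\Xi^t$ have rows $v_i^t-\mathbb E_tv_i^t$, with mean $\bar\Xi^t$. Set $\boldsymbol\Xi^t=0$ if the run has stopped. Define

$$r_t=\frac{\|z^t\|}{\sqrt{\gamma_t}},\qquad h_t=r_t^{-2},\qquad k_t=\max_i\frac{\sqrt{\gamma_t}}{\|x_i^t\|},\qquad m_t=\sum_{s\le t}q^{2(t-s)}\sqrt{\frac{\gamma_s}{\gamma_t}}\,k_s.$$

Here $h_t$ is the effective step-size, and $m_t\ge k_t$ measures recent updates. By (2),

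$$\|z^{t+1}-z^t\|\le G\sqrt{\gamma_t}\,k_t,\qquad\|x_i^t-z^t\|+\|x_i^{t+1}-z^{t+1}\|\le C\sqrt{\gamma_t}\,m_t.\tag{5}$$

For a sufficiently slow step,

$$m_{t+1}\le qm_t+k_{t+1}.\tag{6}$$

Given $\mathcal F_t$ and the other nodes' current samples, the diagonal condition gives

$$x_i^{t+1}=\text{(a fixed vector)}-a\,\frac{\gamma_t}{\|x_i^t\|}\,v_i^t,\qquad|a|\ge c.\tag{7}$$

Call $t$ *calm* if $m_t\le\varepsilon_0r_t$. Call it *cold* if $m_tr_t\le C_0$ and $r_t\ge r_*$. Here $\varepsilon_0$ is a small constant, $C_0=4/(1-q^{3/4})$ and $r_*^2=C_0/\varepsilon_0$. Cold times are calm, and by (5) they satisfy $\|x_i^t-z^t\|\le Ch_t\|z^t\|$. Since $m_0r_0=1$, time $0$ is cold if $r_0\ge r_*$.

**Lemma B.1 (Persistence).** *There are $\varepsilon_0,\delta_0>0$ such that the following holds for $\delta_0$-slow steps. If $t$ is calm, then $q^{1/4}\le r_{t+1}/r_t\le q^{-1/4}$ and $k_{t+1}\le2/r_{t+1}$. While $r$ stays at least $r_*$, calm times are followed by calm times and cold times by cold times, and a calm time $t$ is followed by a cold time within $C\log(2+m_tr_t)$ steps.*

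*Proof.* For small $\varepsilon_0$ and $\delta_0$, the first two bounds follow from (5). With (6) they give

$$\frac{m_{t+1}}{r_{t+1}}\le q^{3/4}\frac{m_t}{r_t}+\frac2{r_{t+1}^2},\qquad m_{t+1}r_{t+1}\le q^{3/4}m_tr_t+2.$$

The first inequality preserves calmness. The second preserves coldness and yields $m_{t+j}r_{t+j}\le q^{3j/4}m_tr_t+C_0/2$. ∎

From now on, every $\delta$ is at most $\min\{\delta_0,r_*^{-2},1\}$.

**Lemma B.2 (Norm law).** *Let $\mathcal C\subset\mathcal M$ be compact and $\varepsilon>0$. For every large enough $\ell$ there is $\delta>0$ with the following property. Let $t$ be a stopping time and let $\theta\in\mathcal C$ be $\mathcal F_t$-measurable. There is an $\mathcal F_{t+\ell}$-measurable $\chi$ with $|\chi|\le C\ell$ and $\mathbb E_t\chi=0$ such that*

$$\left|\frac{\|z^{t+\ell}\|^4-\|z^t\|^4}{\gamma_t^2}-2\ell\,\Theta_b(\theta)-\chi\right|\le\varepsilon\ell$$

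*on the following event: $t$ is cold, $h_t\le\delta$, and each step $s\in[t,t+\ell)$ is $\delta$-slow and has $\max_i\|\theta_i^s-\theta\|\le\delta$.*

*Proof.* Write $\mathbf Y=\mathbf Y_b(\theta)$, with mean row $\bar y$. Let $s$ range over the window $[t,t+\ell)$, and define

$$\begin{aligned}
Q&=\sum_s\Big[\|\bar y+\bar\Xi^s\|^2-\frac2n\sum_{t\le j<s}\langle\mathbf A_{s,j}(\mathbf Y+\boldsymbol\Xi^j),\mathbf Y+\boldsymbol\Xi^s\rangle\Big],\\
Q'&=\sum_s\Big[\|\bar y\|^2+\mathbb E_s\|\bar\Xi^s\|^2-\frac2n\sum_{t\le j<s}\langle\mathbf A_{s,j}\mathbf Y,\mathbf Y\rangle\Big].
\end{aligned}$$

The $\boldsymbol\Xi^s$ are bounded martingale differences. Hence $\chi=2(Q-Q')$ has $\mathbb E_t\chi=0$ and $|\chi|\le C\ell$.

Now work on the stated event. Let $o(1)$ refer to $\delta\to0$ with $\ell$ fixed, and let $O(1)$ be independent of $\ell$. By Lemma B.1 the window is cold, and $\|x_i^s\|/\|z^t\|=1+o(1)$. Therefore

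$$\gamma_s\mathbf G^s=\frac{\gamma_t}{\|z^t\|}\big(\mathbf Y+\boldsymbol\Xi^s+o(1)\big).$$

Since $t$ is cold, the earlier gradients satisfy $\sum_{j<t}\gamma_j\|\mathbf A_{s,j}\mathbf G^j\|\le Cq^{2(s-t)}\gamma_t/\|z^t\|$. Sum (4) over the window and multiply by $\|z^{t+\ell}\|^2+\|z^t\|^2=(2+o(1))\|z^t\|^2$. This gives

$$\big(\|z^{t+\ell}\|^4-\|z^t\|^4\big)/\gamma_t^2=2Q+O(1)+o(1).$$

Independence across nodes gives $\mathbb E_s\|\bar\Xi^s\|^2=\sigma_b^2(\theta)/n+o(1)$. Periodicity and geometric decay give $\sum_{t\le j<s<t+\ell}\mathbf A_{s,j}=\ell\mathbf K+O(1)$. Thus $Q'=\ell\Theta_b(\theta)+O(1)+o(1)$. Choose $\ell$ large and then $\delta$ small. ∎

**Summing over windows.** For an admissible schedule, take windows starting at $t_j=t_0+j\ell$, with variables $\chi_j$. Put $S_j=\sum_{i<j}\gamma_{t_i}^2\chi_i$. Since $\sum_{s<t}\gamma_s^4=O(t^{-\nu}\Gamma_t^2)$, Azuma's inequality gives, for $a>0$ and $R\ge0$,

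$$\mathbb P\big(|S_j|\ge a(R+\Gamma_{t_j})\big)\le2\exp\big(-c'\,t_j^{\nu}(1+R/\Gamma_{t_j})^2\big).\tag{8}$$

Here $c'$ depends on $a$, $\ell$ and the schedule. The sum over $j$ is finite and tends to zero as $R\to\infty$. In particular, $S_j/\Gamma_{t_j}\to0$ almost surely. Also $\ell\sum_{i<j}\gamma_{t_i}^2\sim\Gamma_{t_j}\to\infty$.

**Lemma B.3 (One-step progress).** *Suppose block $0$ is empty and $t$ is cold for every block. Let $\theta^t$ be the normalized virtual iterate, and let $h=\max_bh_{b,t}$. Then $\|\theta_i^t-\theta^t\|\le Ch$, and*

$$\theta^{t+1}_{[b]}=\theta^t_{[b]}-h_{b,t}\big(\nabla_bf(\theta^t)+\bar\Xi_b^t\big)+O(h^2),\tag{9}$$

$$f(\theta^{t+1})=f(\theta^t)-\sum_bh_{b,t}\big\langle\nabla_bf(\theta^t),\nabla_bf(\theta^t)+\bar\Xi^t_b\big\rangle+O(h^2).\tag{10}$$

*For a single block,*

$$\mathbb E_tf(\theta^{t+1})\le f(\theta^t)-\frac{h_t}2\|\nabla f(\theta^t)\|^2+\frac{6L\bar\sigma^2}nh_t^2+Ch_t^3.\tag{11}$$

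*Proof.* The first claim follows from coldness. We have $\theta^{t+1}=\pi(\theta^t-w)$, where in each block

$$w=\frac{h_t}n\sum_i\frac{\|z^t\|}{\|x_i^t\|}v_i^t,\qquad\|w\|\le G\varepsilon_0\le\tfrac12.$$

The ratios are $\mathcal F_t$-measurable and equal $1+O(h)$. By (1), the radial component of $w$ is $O(h^2)$. This proves (9). The gradient of $f$ is Lipschitz on the set where all blocks have norm at least $\frac12$, so expanding $f(\theta^t-w)$ proves (10).

For a single block, $\|\nabla f\|\le2L$ on the sphere because $f$ has a critical point. By (1), the Lipschitz constant on $\{\|x\|\ge\frac12\}$ is then at most $12L$. The vector $w/h_t$ has conditional mean $\nabla f(\theta^t)+O(h_t)$ and variance at most $\bar\sigma^2/n+O(h_t)$. Hence

$$\mathbb E_tf(\theta^{t+1})-f(\theta^t)\le-h_t\|\nabla f\|^2+Ch_t^2\|\nabla f\|+6L\bar\sigma^2h_t^2/n+Ch_t^3.$$

Young's inequality gives (11). ∎

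### B.2 Proof of Theorem 3.2

**Part (a).** Fix a block with $\Theta_b(\theta^\star)<0$. Take $\ell,\delta$ from Lemma B.2 with $\mathcal C=\{\theta^\star\}$ and $\varepsilon=|\Theta_b(\theta^\star)|$. We will choose a small $\varepsilon_1>0$ and then $\varrho\le\delta$, both independent of the schedule. Let $\mathcal S$ be the event that all $\theta_i^t$ eventually stay within $\varrho$ of $\theta^\star$.

*Staying near $\theta^\star$ forces small updates.* Suppose that at time $t$ all models are within $\varrho$ and $k_t\ge\varepsilon_1(1+m_t)$. Let node $i$ attain the maximum in $k_t$. By (5),

$$\|x_i^{t+1}\|\le\sqrt{\gamma_t}\,(1/k_t+Cm_t)\le C\varepsilon_1^{-2}\sqrt{\gamma_t}\,k_t.$$

If $\theta_i^{t+1}$ is also within $\varrho$, then (7) confines the component of $v_i^t$ orthogonal to $\theta^\star_{[b]}$ to a fixed ball of radius $C\varepsilon_1^{-2}\varrho$. By (1), its remaining component is at most $G\varrho$.

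For small $\varrho$, the vector $v_i^t$ has variance at least $\sigma_{i,b}^2(\theta^\star)/2$. It is bounded by $G$, so it misses any sufficiently small ball with probability at least $c$. Thus a model leaves the neighborhood at time $t+1$ with conditional probability at least $c$. By the conditional Borel–Cantelli lemma, almost surely on $\mathcal S$ we have $k_t<\varepsilon_1(1+m_t)$ for all large $t$.

*Small updates force a negative norm.* On $\mathcal S$, inequality (6) now gives $\limsup m_t\le\varepsilon_1/(1-q-\varepsilon_1)$. By (5), $r_t\ge1/m_t-Cm_t$. For small $\varepsilon_1$, all late times are therefore calm with $h_t\le\delta$. By Lemma B.1 they are eventually cold. Lemma B.2 applies to every late window, and (8) gives

$$\limsup_j\|z^{t_j}\|^4/\Gamma_{t_j}\le\Theta_b(\theta^\star)<0.$$

This is impossible, so $\mathbb P(\mathcal S)=0$.

**Part (b).** We couple the norm law with a lock-in argument from stochastic approximation (cf. Borkar, 2002). Constants here may depend on the schedule.

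Let $\underline\Theta$ and $\overline\Theta$ be the smallest and largest of the $\Theta_b(\theta^\star)$. Take $\ell,\delta$ from Lemma B.2 with $\varepsilon=\underline\Theta/2$, common to all blocks. Normalize $f(\theta^\star)=0$. Choose $\varrho\le\delta$ so that $f>0$ and $\nabla f\ne0$ when $0<\|\theta-\theta^\star\|\le\varrho$. Let $4y_0>0$ be the minimum of $f$ on the annulus $\varrho/2\le\|\theta-\theta^\star\|\le\varrho$, and set

$$\mathcal U=\{\theta:\|\theta-\theta^\star\|<\varrho/2,\ f(\theta)<y_0\}.$$

Put $\hat h_t=\gamma_t/\sqrt{R+\Gamma_t}$. Then $\hat h_t=O(t^{-\nu/2})$ uniformly in $R$, and $\sup_t\hat h_t\to0$ as $R\to\infty$. Moreover $\hat h_t^2\ge\log\frac{R+\Gamma_{t+1}}{R+\Gamma_t}$, so $\sum_t\hat h_t^2=\infty$ and hence $\sum_t\hat h_t=\infty$.

Fix $t_0$ after which all steps are $\delta$-slow and $\gamma_s^2$ varies by at most a factor $2$ within a window. For fixed $t$ and $R\to\infty$, we have $x_i^t=x^0+o(1)$ and $m_tr_t=O(1)$. By Lemma B.1 we may increase $t_0$, independently of $R$, so that it is cold for all large $R$.

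Let $c_1=\min\{1,\underline\Theta\}/8$ and $C_1=8\max\{1,\overline\Theta\}$. Let $\tau$ be the first $t\ge t_0$ at which either $\|\theta^t-\theta^\star\|\ge\varrho/2$, or some block has $\|z^t\|^4/(R+\Gamma_t)\notin[c_1,C_1]$. For large $R$, all times in $[t_0,\tau)$ are cold and have $h_{b,t}\asymp\hat h_t$.

*The norms stay in range.* By (8), with probability tending to one, $|S_j|\le c_1(R+\Gamma_{t_j})$ for all $j$ and all blocks. Lemma B.2 then keeps each ratio in $[4c_1,\frac34C_1]$ at all window ends up to $\tau$. Within a window the ratio changes by a factor $1+o(1)$ as $R\to\infty$. So the norms do not trigger $\tau$.

*The direction stays and converges.* For $t_0\le t<\tau$, (10) gives

$$f(\theta^{t+1})-f(\theta^t)\le\hat h_t\big(-c\|\nabla f(\theta^t)\|^2+C\hat h_t+\psi_t\big).$$

Here the $\psi_t$ are bounded martingale differences, set to zero from $\tau$ on. For $y\in(0,y_0]$, choose $a\in(0,y]$ with $c\|\nabla f\|^2\ge3a$ on the part of the ball where $f\ge y$. The maximal inequality for the exponential supermartingale gives

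$$\mathbb P\Big(\exists t:\sum_{j=s}^{t}\hat h_j(\psi_j-a)>a\Big)\le\exp\Big(-\frac{c\,a^2}{\sup_{j\ge s}\hat h_j}\Big).$$

These probabilities have a finite sum over $s$, which tends to zero as $R\to\infty$.

Suppose the event for $s$ does not occur and $C\hat h_j\le a$ for $j\ge s$. If $f(\theta^j)\ge y$ for $s\le j<t\le\tau$, then

$$f(\theta^t)\le f(\theta^s)+y-a\sum_{j=s}^{t-1}\hat h_j.$$

Once steps are small, an excursion above level $y$ starts below $2y$. It therefore stays below $3y$ and cannot last forever. Taking $y=y_0$ shows that the annulus is never reached, so $\tau=\infty$ with probability tending to one. On this event, letting $y\downarrow0$ along a sequence and using Borel–Cantelli gives $f(\theta^t)\to0$ almost surely. Hence $\theta_i^t\to\theta^\star$.

Lemma B.2 now applies to all late windows for every $\varepsilon>0$. Together with (8), it gives the limit of the norms. ∎

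### B.3 Global Drift and the Upper Bounds

From here on there is a single block, and we normalize $\min f=0$. Constants may also depend on $\varepsilon$. Adding a multiple of the loss to $r_t^4$ lets us ignore the values of $\Theta$ away from critical points.

**Lemma B.4 (Global drift).** *For $\varepsilon>0$ there are $\Lambda,\ell,\delta>0$ such that*
$$\Phi_t^\pm=r_t^4\pm\Lambda r_t^2f(\theta^t)$$
*has the following properties at every cold stopping time with $h_t\le\delta$.*

1. *If $1\le\gamma_{s+1}/\gamma_s\le1+\delta$ in the window, then $\mathbb E_t[\Phi^+_{t+\ell}-\Phi_t^+]\le(2\Theta_++\varepsilon)\ell$.*
2. *If the step-size is constant, then also $\mathbb E_t[\Phi^-_{t+\ell}-\Phi_t^-]\ge(2\Theta_--\varepsilon)\ell$, and both increments are bounded by $C$.*

*Proof.* By compactness, some $\Lambda$ satisfies, on the whole sphere,

$$2\Theta-\Lambda\|\nabla f\|^2\le2\Theta_++\varepsilon/3,\qquad2\Theta+\Lambda\|\nabla f\|^2\ge2\Theta_--\varepsilon/3.$$

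Apply Lemma B.2 with $\theta=\theta^t$ and accuracy $\varepsilon/3$. After decreasing $\delta$, its event holds surely by Lemmas B.1 and B.3.

Let $\tilde r=\|z^{t+\ell}\|/\sqrt{\gamma_t}$. Then $\tilde r^4-r_t^4$ is bounded, and its conditional mean is within $\varepsilon\ell/3$ of $2\ell\Theta(\theta^t)$. In particular, $\tilde r^2-r_t^2=o(1)$ as $\delta\to0$. By (10), $r_t^2\big(f(\theta^{t+\ell})-f(\theta^t)\big)$ is bounded and has conditional mean $-\ell\|\nabla f(\theta^t)\|^2+o(1)$.

Adding these estimates proves both claims with $\tilde r$ in place of $r_{t+\ell}$. Finally, $r_{t+\ell}=\tilde r$ for constant steps. For nondecreasing steps $r_{t+\ell}\le\tilde r$, and $\Phi^+$ is increasing in $r$. ∎

Let the step-size be constant. By (4), $|r_{t+1}^4-r_t^4|\le C$ at cold times. So $|\Phi_t^\pm-r_t^4|\le C\sqrt{r_0^4+t}$ while the run has been cold. Apply Lemma B.4 with $\varepsilon/2$ and Azuma's inequality at each window end, and take a union bound. With probability at least $1-Ce^{-cr_0^4}$,

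$$2\Theta_-t-\varepsilon(r_0^4+t)\le r_t^4-r_0^4\le2\Theta_+t+\varepsilon(r_0^4+t)\tag{12}$$

up to and including the first time that $h_t>\delta$. We may assume that $r_0$ is large, since otherwise the probability bound is vacuous for a suitable $C$.

**Proof of Theorem 3.3(a).** Take $\varepsilon=\min\{\Theta_-,\frac12\}$. Let $\tau$ be the first violation of

$$r_0^4/2+\Theta_-t\le r_t^4\le b_t^2,\qquad b_t:=\sqrt{2r_0^4+3\Theta_+t}.$$

By (12), the event $\Omega=\{\tau=\infty\}$ has the required probability. Multiply (11) by $b_t\mathbb 1_{t<\tau}$, use $b_th_t\ge1$, and sum by parts:

$$\frac12\,\mathbb E\sum_{t<T\wedge\tau}\|\nabla f(\theta^t)\|^2\le b_T\Delta+\frac{6L\bar\sigma^2}n\sum_{t<T}\frac{b_t}{r_0^4/2+\Theta_-t}+O(\log T).$$

The sum on the right is asymptotic to $2\sqrt{3\Theta_+T}/\Theta_-$. The bound $\|\nabla f(\theta_i^t)\|^2\le2\|\nabla f(\theta^t)\|^2+Ch_t^2$ completes the proof. ∎

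**Proof of the upper bound in Theorem 3.4.** Choose the step-size so that $r_0^4=VT$, where $V=4|\Theta_-|+L\bar\sigma^2/(n\Delta)$. By (12) with small $\varepsilon$, we have $r_t^4\in[VT/4,2VT]$ for all $t\le T$, except with probability $Ce^{-cT}$. Sum (11) up to the first violation, and use $\mathcal E_T\le G^2$ on the exceptional event. This gives

$$\mathbb E\,\mathcal E_T\le\frac{C_*}{\sqrt T}\Big(\Delta\sqrt V+\frac{L\bar\sigma^2}{n\sqrt V}\Big)+O(1/T),$$

which is the claim. ∎

### B.4 Recurrence and the Lower Bounds

Near the origin, one huge gradient can increase the norm by an arbitrary amount and start a long period of small effective steps. We must show that such periods do not occupy almost all of the time. We use a drift argument over random intervals (cf. Meyn & Tweedie, 1994). The key point is that huge gradients rarely keep triggering one another.

Put $N_t=r_t+m_t$, and call $t$ *hot* if $N_t\le N_*$. Under Assumption 2, (7) shows that almost surely no model is ever zero.

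**Lemma B.5 (Return time).** *Suppose $\Theta_+<0$ and Assumption 2 holds. Let $0<\varepsilon\le|\Theta_+|$, and take $\Lambda,\ell,\delta$ from Lemma B.4. There is $N_*$ with the following property. Let $t$ be a stopping time from which on $1\le\gamma_{s+1}/\gamma_s\le1+\delta$, and let $\tau\ge t$ be the first hot time. Then*
$$\mathbb E_t[\tau-t]\le CN_t^4.$$
*If $t$ is cold, then also $\mathbb E_t[\tau-t]\le\Phi_t^+/(2|\Theta_+|-\varepsilon)$.*

*Proof.* We may assume that $t$ is not hot.

**Step 1: calm starting times.** Take $N_*\ge r_*+1$ so large that every calm time $s$ that is not hot has $h_s\le\delta$ and $q^{\ell/4}r_s\ge r_*$. Calmness and coldness then persist through the next window.

From a cold start, the nonnegative process $\Phi^+$ loses at least $(2|\Theta_+|-\varepsilon)\ell$ per window in expectation, until a window begins at a hot time. Optional stopping gives the second claim.

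From a calm start, Lemma B.1 gives a cold or hot time within $C\log(2+r_t)$ steps. Meanwhile $r_{s+1}\le r_s+Gm_s$ and $m_{s+1}\le qm_s+2/r_*$, so $r_s\le Cr_t$. This proves the first claim for calm $t$.

**Step 2: moments.** By (5) and (6), $N_{s+1}\le CN_s+k_{s+1}$ and $\|x_i^s\|\le C\sqrt{\gamma_s}N_s$. The coefficient of $v_i^s$ in (7) is thus at least $c\sqrt{\gamma_s}/N_s$ in absolute value. If $k_{s+1}\ge yN_s$, then some $v_i^s$ lies in a ball of radius $C/y$ determined by the past and the other samples. This has conditional probability at most $Cy^{-5}$. Therefore

$$\mathbb E_sN_{s+1}^{a}\le CN_s^{a}\qquad\text{for }a\in\{4,9/2\}.\tag{13}$$

**Step 3: huge gradients come in one short burst.** Write $N=N_t$. Call $s\ge t$ a *kick* if $k_s\ge\sqrt N$. Choose $D\ge1$ so that all entries of $\mathbf J+\mathbf A_{s',s}$ are at least $1/(2n)$ whenever $s'-s\ge D$.

We claim that an interval of fixed length starting at $t$ contains two kicks at distance at least $D$ with conditional probability $o(1)$, uniformly as $N\to\infty$.

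Fix a time $s'\ge t+D$ in the interval and a node $i$. List the vectors $v_j^s$ with $t\le s<s'$ as $v_1,\dots,v_E$, ordered by time and then by node. By (2),

$$x_i^{s'}/\sqrt{\gamma_t}=x'-\sum_{e=1}^Ew_ev_e.$$

Here $x'$ is $\mathcal F_t$-measurable, and each scalar $w_e$ is known before $v_e$ is drawn. If node $i$ causes a kick at $s'$, the left side has norm at most one for large $N$. If there is also a kick at some $s\le s'-D$, then some $|w_e|$ is at least $\sqrt N/(2n)=:y^E$.

Suppose both happen and $y\ge1$. Let $e$ be the last index with $|w_e|\ge y^{E+1-e}$. All later coefficients are smaller than $y^{E-e}$ in absolute value, so

$$\Big\|x'-\sum_{e'<e}w_{e'}v_{e'}-w_ev_e\Big\|\le(1+EG)\,y^{E-e}.$$

For a fixed $e$, this inequality and $|w_e|\ge y^{E+1-e}$ confine $v_e$ to a previously determined ball of radius $(1+EG)/y$. That has probability $O(y^{-5})$. A union bound over $e$, $i$ and $s'$ proves the claim.

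**Step 4: the state becomes calm or contracts.** Fix an integer $\ell'\ge1$. If $[t,t+\ell']$ contains a kick, let $\varsigma$ be the first one and put $t''=\varsigma+D$. Otherwise put $t''=t$. Then $t'=t''+\ell'$ is a stopping time, and $t'\le t+2\ell'+D$.

For large $N$, (5) and (6) give $N_s\le N+C\ell'\sqrt N\le2N$ at all times in $[t,t+\ell']$ before the first kick. Apply (13) at most $D+1$ times for each possible value of $\varsigma$, and sum. This gives $\mathbb E_tN_{t''}^4\le C\ell'N^4$, with $C$ independent of $\ell'$.

Outside the exceptional event of Step 3, there is no kick in $[t'',t']$. In that case

$$m_{t'}\le q^{\ell'}N_{t''}+\sqrt N/(1-q).$$

If $t'$ is not calm, then $N_{t'}\le(1+1/\varepsilon_0)m_{t'}$. By Hölder's inequality and (13) with $a=9/2$, the exceptional event contributes $o(N^4)$ to $\mathbb E_tN_{t'}^4$. Hence

$$\mathbb E_t\big[N_{t'}^4\mathbb 1_{t'\text{ not calm}}\big]\le\big(C\ell'q^{4\ell'}+o(1)\big)N^4\le N^4/2$$

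for all $N>N_*$, if we first choose $\ell'$ and then enlarge $N_*$. With $\ell'$ now fixed, (13) also gives $\mathbb E_tN_{t'}^4\le CN^4$.

Repeat this step until it ends at a calm or hot time. The expected fourth power of the state size, restricted to runs that continue after $j$ repetitions, is at most $2^{-j}N^4$. Summing over $j$, the expected duration and the fourth moment of the final size are both at most $CN^4$. Step 1 finishes the proof. ∎

**Proof of Theorem 3.3(b).** Use Lemma B.5 with any fixed $\varepsilon$. Let $\tau$ be the first hot time after the schedule condition begins to hold. It is finite almost surely.

By (13) and Lemma B.5, each later gap between hot times has conditional mean at most a constant $C_2$. By Markov's inequality, given $\mathcal F_\tau$, the next $j$ hot times occur by $\tau+2C_2j$ with probability at least $\frac12$. The expected number of hot times in $[\tau,T-2]$ is therefore at least $c\,\mathbb E(T-2-\tau)_+$.

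At a hot time, $\|x_1^{t+1}\|\le C\sqrt{\gamma_t}$, and the coefficient of $v_1^t$ in (7) is at least $c\sqrt{\gamma_t}$ in absolute value. If $\theta_1^{t+1}$ is within $\varrho$ of a given critical point, then $v_1^t$ is within $C\varrho$ of a fixed affine line. By Assumption 2 we can fix $\varrho$ so that the union over all critical points has conditional probability at most $\frac12$. Outside these neighborhoods, $\|\nabla f\|$ is bounded below. Thus

$$T\,\mathbb E\,\mathcal E_T\ge c\,\mathbb E(T-2-\tau)_+.\tag{14}$$

Divide by $T$ and let $T\to\infty$. ∎

**Proof of the lower bound in Theorem 3.4.** Fix $a\in(0,1)$ and $S>0$. All estimates below are uniform over the step-sizes in each case.

*Large steps: $1\le r_0^4\le2(1-a)|\Theta_+|T$.* Time $0$ is hot or cold. Lemma B.5 with $\varepsilon=a|\Theta_+|$ gives $\mathbb E\tau\le(1-a/2)T+O(\sqrt T)$. By (14), $\mathbb E\,\mathcal E_T$ is bounded below by a positive constant for large $T$.

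*Small steps: $r_0^4>2(1-a)|\Theta_+|T$.* Now $h_0\to0$ as $T\to\infty$. Since $r_t^4$ has bounded increments at cold times, all $t\le S/h_0$ are cold and have $h_t=(1+o(1))h_0$. By (9) and the inequalities of Doob and Gronwall,

$$\max_{i,\;t\le S/h_0}\|\theta_i^t-\phi(th_0)\|\to0\quad\text{in probability}.$$

If $Th_0<S$, then $\mathbb E\,\mathcal E_T\ge\min_{s\le S}\|\nabla f(\phi(s))\|^2-o(1)$. This minimum is positive, because the flow cannot reach a critical point in finite time.

If $Th_0\ge S$, we use $\int_0^S\|\nabla f(\phi(s))\|^2ds=f(\theta^0)-f(\phi(S))$ to obtain

$$\sqrt T\,\mathbb E\,\mathcal E_T\ge\frac{f(\theta^0)-f(\phi(S))-o(1)}{h_0\sqrt T}\ge\big(f(\theta^0)-f(\phi(S))-o(1)\big)\sqrt{2(1-a)|\Theta_+|}.$$

Take the infimum over step-sizes and let $T\to\infty$. Then let $S\to\infty$ and $a\to0$. ∎
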